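# Site-Specific Anchor Concepts and an exp(√p) Barrier for Federated Topic Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan et al. (2026) study federated topic modeling when $M$ sites share one topic matrix. They obtain a variance term that decays like $M^{-1/2}$ and propose site-specific matrices $A^{(m)}=A+\Delta_m$ as an extension. We show how far their guarantee carries into this model. Let each site satisfy their regularity assumption, with $n$ records of length $N$ on $p$ concepts. Let the deviations average to zero and have relative size at most $\tau$. If the sites share their anchor concepts, the $M^{-1/2}$ gain survives. If the anchors may differ, then for every $M\le\exp(p^{1/2-\delta})$ the minimax $\ell_1$ error for $A$ is of order

$$
\sqrt{\frac{p\log p}{NnM}}+\min\Big\{\tau,\sqrt{\frac{p\log p}{Nn}}\Big\},
$$

even when all records are pooled. Thus deviations that cancel exactly in the target leave an error that more sites do not reduce. The exponent $1/2$ is sharp. Beyond this threshold, for large sites and constant $\tau$, the error is $\sqrt{p/(Nn)}\,p^{1/4}/\sqrt{\log M}$ up to powers of $\log(p\log M)$, and a one-round protocol attains it. The threshold comes from the approximate degree of the Boolean OR function.

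## 1 Introduction

A topic model describes each patient record as a mixture of $K$ distributions over $p$ clinical concepts. The topics are identifiable when each has an *anchor*, a concept used by no other topic [2]. From $n$ records of length $N$ they can then be estimated at rate $\sqrt{p/(Nn)}$, up to logarithms [3, 4, 5].

Yan et al. [1] extend this theory to $M$ hospitals with a common topic matrix. Their error bound has a variance term of order $\sqrt{p/(NnM)}$, up to logarithmic and record-length factors, and they prove a lower bound of that order. Their Remark 2 observes that a common matrix cannot describe hospitals that code the same phenotype differently. It names the shared-plus-local model $A^{(m)}=A+\Delta_m$ as an important extension.

One would expect this extension to be harmless when the deviations average to zero. In a regular parametric model, averaging local estimates removes their first-order errors. We show that this expectation is correct for topic models with common anchors and false otherwise. With site-specific anchors, no estimator improves on the order of the single-site error until the number of sites reaches $\exp(p^{1/2+o(1)})$, unless the deviations are already smaller than that error.

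The result relates to two lines of work. First, rates of the form "pooled error plus the smaller of heterogeneity and local error" are familiar in multi-task learning [6]. There they concern each site's own parameter. Here the same rate governs the *average* parameter. The resulting floor is of first order, unlike the second-order bias in distributed spectral methods [1, 7].

Second, Lepski, Nemirovski and Spokoiny [8] and Cai and Low [9] showed that averages of nonsmooth functions of Gaussian means gain only logarithmically from averaging. We use their methods of moment matching and unbiased estimation of an approximant, and Chebyshev extremal priors as in Wu and Yang [10]. Those works treat scalar summands, whereas ours is a maximum of order $p$ coordinates. The dependence on $p$ comes from the Nisan–Szegedy argument for OR [11]. Our two-level prior adapts the dual block composition used by Bun and Thaler [12] and Sherstov [13]. We know of no earlier minimax theory for topic models with site-specific anchors.

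The contributions are as follows.

- We determine the minimax error, up to constants, for all $M\le\exp(p^{1/2-\delta})$ and all sufficiently small $\tau$.
- We give a one-round debiased estimator and a nearly matching lower bound for larger $M$. Together they locate the threshold at $\log M=p^{1/2+o(1)}$.
- We show that common anchors preserve the $M^{-1/2}$ gain, while two interchangeable anchors already reduce it to a power of $\log M$.

## 2 Problem setup and method

### 2.1 Shared-plus-local model

Site $m$ has a matrix $A^{(m)}\in\mathbb R^{p\times K}$ whose columns are probability vectors. Its $n$ patients have fixed, unknown membership vectors $w_i^{(m)}$ in the probability simplex. The records are independent, and record $i$ has law $\mathrm{Multinomial}(N,A^{(m)}w_i^{(m)})$.

Write $a_j^{(m)}$ for row $j$ of $A^{(m)}$, $h_j^{(m)}=\|a_j^{(m)}\|_1$ and $H^{(m)}=\operatorname{diag}(h_j^{(m)})$. Fix $K\ge2$ and $0<c\le1/(5K)$. We impose Assumption 1 of [1] on each site separately.

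**Assumption 1 (Regular sites).** For every $m$:

1. each topic $k$ has an anchor, that is, a row of $A^{(m)}$ whose only nonzero entry is in column $k$;
2. $\min_jh_j^{(m)}\ge cK/p$;
3. the matrices $\Sigma_A^{(m)}=A^{(m)\top}(H^{(m)})^{-1}A^{(m)}$ and $\Sigma_W^{(m)}=n^{-1}\sum_iw_i^{(m)}w_i^{(m)\top}$ have all eigenvalues at least $c$.

The target is $A=M^{-1}\sum_mA^{(m)}$, with rows $a_j$ and row sums $h_j$. The deviations $\Delta_m=A^{(m)}-A$ therefore sum to zero.

**Assumption 2 (Bounded deviations).** $\|a_j^{(m)}-a_j\|_1\le\tau h_j$ for all $j$ and $m$.

Let $\Theta_s(\tau)$ contain the parameters that satisfy both assumptions and have the following property: for each topic, some set of at most $s$ concepts contains an anchor of that topic at every site. The class $\Theta_p(\tau)$ places no restriction on the anchors. The class $\Theta_1(\tau)$ has common anchors; by nonnegativity, this is the same as $A$ itself having anchors. The model of [1] is $\Theta_1(0)$.

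The loss is $\mathcal L(\widehat A,A)=\sum_k\|\widehat A_{\cdot k}-A_{\cdot k}\|_1$, minimized over orderings of the columns of $\widehat A$. The minimax error is

$$
\mathcal R_s(\tau)=\inf\Big\{r:\ \text{some }\widehat A\text{ has }\sup_{\Theta_s(\tau)}\mathbb P\{\mathcal L(\widehat A,A)>r\}\le\tfrac14\Big\}.
$$

Estimators may be randomized and may use all records and their site labels. Throughout, $\sigma=\sqrt{p/(Nn)}$, and we assume

$$
p\ge p_0,\quad n\ge K,\quad 0\le\tau\le\tau_0,\quad N\ge C_0\log(2nM),\quad Nn\ge C_0\,p\log(pM).\tag{1}
$$

The constants $p_0$, $C_0$, $\tau_0\le1/4$, $C$ and $c'$ are positive and depend only on $K$ and $c$.

### 2.2 A local pilot and the geometry of anchors

Consider one site and drop its index from the local statistics. Order the tokens of each record at random. Take three disjoint batches of $N_1=\lfloor N/4\rfloor$ tokens, with frequency vectors $d_{i1},d_{i2},d_{i3}$. The pilot uses the ratio and simplex steps of Topic-SCORE [4].

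1. Form $\widehat G=n^{-1}\sum_id_{i2}d_{i1}^\top$. Choose $F,F'\in[-1,1]^{p\times K}$, with the first column of $F$ equal to $\mathbf 1$, to maximize the least singular value of $F'^\top\widehat GF$. Set $\phi_i=F^\top d_{i1}$.
2. Form $\widehat U=n^{-1}\sum_id_{i3}\phi_i^\top$. Apply successive projection [14] to its rows, each divided by its first entry. Let $\widehat Q$ have the $K$ selected points as rows.
3. Set $R=\widehat Q^{-1}\operatorname{diag}(\mathbf 1^\top\widehat U\widehat Q^{-1})^{-1}$ and $\widetilde A=\widehat UR$. Let $\widetilde h_j$ be the row sums of $\widetilde A$.

For the analysis, define

$$
\Gamma=\frac1n\sum_iw_i\phi_i^\top,\qquad E=\Gamma R-I,\qquad Z=A^{(m)}(I+E),\qquad\theta_{jl}=\frac{Z(j,l)}{\widetilde h_j}.
$$

Let $\varepsilon=C_1\sigma\sqrt{\log(pM)}$ for a large constant $C_1$. The site can compute

$$
S_k=\{j:\widetilde A(j,k)\ge(1-2\varepsilon)\widetilde h_j\},\qquad v_{kl}=\widetilde A_{\cdot k}-\widetilde A_{\cdot l}.
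$$

**Proposition 1 (The correction is a minimum).** With probability at least $0.99$, the following hold at every site after the pilot's columns are relabeled. First, $\|\widetilde a_j-a_j^{(m)}\|_1\le\varepsilon h_j^{(m)}$ for all $j$, $\|E\|\le\varepsilon$ and $\|R\|\le C$. Second,

$$
\Big\|A^{(m)}_{\cdot l}-Z_{\cdot l}+\sum_{k\ne l}E_{kl}v_{kl}\Big\|_1\le C\varepsilon^2.\tag{2}
$$

Third, $S_k$ contains every anchor of topic $k$, and

$$
\theta_{jl}=E_{kl}+A^{(m)}(j,l)/\widetilde h_j+O(\varepsilon^2),\qquad|\theta_{jl}|\le C\varepsilon\qquad(j\in S_k,\ l\ne k).\tag{3}
$$

In particular, $E_{kl}=\min_{j\in S_k}\theta_{jl}+O(\varepsilon^2)$.

Fresh tokens estimate $Z$ without bias. To first order, the only obstacle to averaging across sites is therefore a minimum of up to $p$ unknown numbers.

### 2.3 Federated estimators

From each record, take a further $\mathrm{Poisson}(N_2)$ number of unused tokens, where $N_2=N_1/2$. Let $Y_{ij}$ count concept $j$ among them. Set

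$$
\widehat Z(j,l)=\frac1{nN_2}\sum_iY_{ij}\,(R^\top\phi_i)_l,\qquad\widehat\theta_{jl}=\widehat Z(j,l)/\widetilde h_j.
$$

**Algorithm 1 (Corrected averaging).**

1. Each site uploads $\widetilde A^{(m)}$ and $\widehat Z^{(m)}$.
2. The server labels each pilot column by the nearest column of $\widetilde A^{(1)}$ in $\ell_1$.
3. For $k\ne l$, one of two rules supplies $\widehat E_{kl}^{(m)}$.
   - *Common-anchor rule.* The server finds $\hat\jmath\in\bigcap_mS_k^{(m)}$ minimizing $\sum_m\widehat\theta_{jl}^{(m)}$ and sets $\widehat E^{(m)}_{kl}=\widehat\theta^{(m)}_{\hat\jmath l}$.
   - *Debiasing rule.* Each site estimates $\min_{j\in S_k}\theta_{jl}$ by Lemma 2 in Appendix A.3 and includes the result in its upload.
4. The server returns
$$
\widehat A_{\cdot l}=\frac1M\sum_m\Big(\widehat Z^{(m)}_{\cdot l}-\sum_{k\ne l}\widehat E^{(m)}_{kl}v^{(m)}_{kl}\Big).
$$

Either version uses one upload of $O(pK)$ numbers per site. We also use two simple estimators. The *averaged pilot* is $M^{-1}\sum_m\widetilde A^{(m)}$, after alignment. The *pooled pilot* runs Section 2.2 on all $nM$ records.

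## 3 Theoretical guarantees

The bounds involve three error scales,

$$
T_{\rm site}=\sigma\sqrt{\log p},\qquad T_{\rm pool}=T_{\rm site}/\sqrt M,\qquad T_{\rm loc}=\sigma^2\log(pM).
$$

The first is the error with which a site can estimate its own matrix. The last is the second-order local term of [1], without its record-length factor. For $M\ge3$, let $\Lambda=\log(p\log M)$.

**Theorem 1 (Upper bounds).** Under (1):

- (a) $\mathcal R_p(\tau)\le C\,[\,T_{\rm pool}+\min\{\tau,T_{\rm site}\}\,]$.
- (b) $\mathcal R_1(\tau)\le C\,[\,T_{\rm pool}+T_{\rm loc}\,]$.
- (c) For $M\ge3$, $\mathcal R_p(\tau)\le C\,[\,\sigma p^{1/4}\Lambda^{3/2}/\sqrt{\log M}+T_{\rm loc}\,]$.

Part (a) uses the better of the two simple estimators. Parts (b) and (c) use the two rules of Algorithm 1. Part (b) shows that a guarantee of the form proved in [1] extends to heterogeneous sites with common anchors, with no dependence on $\tau$. The main result shows that it fails once a topic has two possible anchors.

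**Theorem 2 (Minimax lower bounds).** Under (1):

- (a) $\mathcal R_1(0)\ge c'\,T_{\rm pool}$.
- (b) Let $1\le s\le p/4$ be an integer, $0\le\delta\le1/2$ and $M\ge4000$. Put $J_*=\log(2s)+s^{\delta-1/2}\log M$. Then
$$
\mathcal R_{s+1}(\tau)\ge c'\,\frac{(1+\delta\log s)^2}{\log(2s)}\,\min\Big\{\frac{\tau}{J_*},\frac{\sigma}{\sqrt{J_*}}\Big\}.
$$

Part (b) holds even if the sets of possible anchors are known. Combining the theorems gives the following rates.

**Corollary 1 (The threshold in the number of sites).** Under (1):

- (a) If $0<\delta\le1/2$ and $\log M\le p^{1/2-\delta}$, then
$$
c'\delta^2\le\frac{\mathcal R_p(\tau)}{T_{\rm pool}+\min\{\tau,T_{\rm site}\}}\le C.
$$
- (b) If $\log M\ge\sqrt p\log p$, $\tau\ge\sigma p^{-1/4}\sqrt{\log M}$ and $Nn\ge\sqrt p\log^3M$, then
$$
\frac{c'}{\log p}\le\frac{\mathcal R_p(\tau)}{\sigma p^{1/4}/\sqrt{\log M}}\le C\Lambda^{3/2}.
$$
- (c) If $M\ge4000$ and $Nn\ge pM\log^2(pM)$, then $\mathcal R_1(\tau)\asymp T_{\rm pool}$, whereas
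$$
\mathcal R_2(\tau)\ge c'\min\{\tau/\log M,\ \sigma/\sqrt{\log M}\}.
$$

For constant $\tau>0$ and large enough sites, the error thus remains of order $T_{\rm site}$ up to $\log M=p^{1/2-\delta}$. It is $o(T_{\rm site})$ once $\log M\gg\sqrt p\log^2p$.

The proofs also apply to a many-coordinate version of the problem of Cai and Low [9]. Their functional, the average of absolute values of means, corresponds to a maximum of two coordinates.

**Corollary 2 (Averages of Gaussian maxima).** Let $X_m\sim\mathcal N(\vartheta_m,I_p)$, $m\le M$, be independent, with $p\ge p_0$, $M\ge4000$ and arbitrary means. For fixed $\delta>0$, the minimax error for $M^{-1}\sum_m\max_j\vartheta_{mj}$ is of order $\sqrt{\log p}$ when $\log M\le p^{1/2-\delta}$. When $\log M\ge\sqrt p\log p$, it lies between

$$
\frac{c'p^{1/4}}{\log p\,\sqrt{\log M}}\qquad\text{and}\qquad\frac{Cp^{1/4}\Lambda^{3/2}}{\sqrt{\log M}}.
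$$

## 4 A least favorable example

Reserve $K-1$ concepts $o_1,o_3,\dots,o_K$, and number the others $1,\dots,p'$, where $p'=p-K+1\ge p/2$. Topic 2 is uniform on $\{1,\dots,p'\}$. Each topic $k\ge3$ is the point mass at $o_k$. Only topic 1 varies across sites.

Let $\kappa\le1/16$ and $y\in[-\kappa,\kappa]^s$. Define

$$
\rho_j=\tfrac14-y_j,\qquad\rho_{s+j}=\tfrac12+y_j\quad(j\le s),\qquad\rho_{2s+1}=\tfrac14,
$$

and $\rho_j=1/2$ for $2s+1<j\le p'$. Let $\pi(y)$ put mass $\rho_j/p'$ on concept $j$ and the remaining mass $\alpha$ on $o_1$. Then $\alpha\in[1/2,3/4]$, and $\alpha$ does not depend on $y$.

Write $y_+=\max\{0,y_1,\dots,y_s\}$ and $\rho_*=\min_j\rho_j=1/4-y_+$. Topic 1 is

$$
A^y_{\cdot1}=\frac{\pi(y)-\rho_*A_{\cdot2}}{1-\rho_*}.
$$

Divide the patients into $K$ groups of nearly equal size. Group 1 has membership $(1-\rho_*)e_1+\rho_*e_2$, so its tokens have law $\pi(y)$. Group $k\ge2$ has membership $e_k$.

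The data depend smoothly on $y$. The topic matrix does not, because its row sum at $o_1$ is

$$
f(y_+)=\frac{\alpha}{3/4+y_+},\qquad\text{where}\quad f(0)-f(t)\ge t/2\ \text{ for }0\le t\le\kappa.\tag{4}
$$

Suppose each $y_j$ is either nonpositive or equal to one small positive value. Estimating $A$ then requires estimating the fraction of sites at which *some* coordinate is positive, which is an average of OR functions.

We hide this fraction at two levels. The two possible laws of a coordinate share about $J$ moments. The frequency with which a site uses the second law is itself random, and its two possible laws share about $\sqrt s$ moments. The effects multiply, and the resulting site-level laws are at distance about $\exp(-c'J\sqrt s)$.

## 5 Discussion, limitations, and broader impact

Agreement on anchors determines whether collaboration helps in this model. Deviations of constant relative size cost only a second-order term when they preserve a common anchor for each topic. Deviations far below the single-site noise level can dominate the error when they change the anchors. The priors in Theorem 2(b) are independent and identically distributed across sites, so the same bound holds for the population mean in a random-effects model.

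Several limitations remain. The bounds are worst-case, assume fixed $K$, and have unoptimized constants. The pilot uses an exhaustive search, and we make no claim about running time. Corollary 1(b) leaves a logarithmic gap and does not cover the smallest values of $\tau$. We do not show that $T_{\rm loc}$ is necessary.

For multi-institutional studies, the results suggest a specific aim for data harmonization: securing one concept per topic that is exclusive to it at every site. In the worst case, neither pooling records nor recruiting polynomially many more sites can replace this.

## Appendix A Proofs and technical details

### A.1 Conventions and cited results

We choose $\tau_0$ small, then $C_1$ large, and finally $C_0$ and $p_0$ large. In particular, $\varepsilon$ is as small a constant as needed. If a step of an estimator is undefined, it returns an arbitrary value. For a signed or complex measure, $\|\cdot\|_1$ is the total mass of its absolute value.

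We use Hoeffding's and Bernstein's inequalities, the Hahn–Banach and Riesz theorems, and three further results.

- **Polynomial growth (Bernstein–Walsh).** Let $\Phi(z)=z+\sqrt{z^2-1}$, with the branch satisfying $|\Phi|\ge1$. A polynomial of degree at most $d$ that is bounded by 1 on $[-1,1]$ satisfies $|P(z)|\le|\Phi(z)|^d$ on $\mathbb C$. Note that $|\Phi(z)|\le|z|+\sqrt{1+|z|^2}\le e^{|z|}$.
- **Markov's derivative inequality.** A polynomial of degree at most $d$ satisfies $\sup_{[0,1]}|P'|\le2d^2\sup_{[0,1]}|P|$.
- **Successive projection** ([14]; [1, Proposition 2]). Suppose that points with first coordinate 1 lie in the convex hull of the rows of $Q\in\mathbb R^{K\times K}$ and include every row. Suppose $\|Q\|,\|Q^{-1}\|\le C$. If their other coordinates are perturbed by a sufficiently small $\epsilon$, successive projection returns the rows of $Q$, in some order, with error at most $C'\epsilon$.

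### A.2 Analysis of the pilot

**Lemma 1.** Run the pilot on $n'\in\{n,nM\}$ records with token laws $\pi_i$. Suppose that $(A^*,(w_i))$ satisfies Assumption 1 and that $|\pi_i(j)-(A^*w_i)_j|\le\tau'h_j^*$ for all $i,j$, with $\tau'\le3\tau_0$. Put $\sigma'=\sqrt{p/(Nn')}$.

There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le C\sigma'\sqrt{\log p}$ such that, with probability at least $1-2(pM)^{-2}$ and after relabeling,

$$
\zeta\le C\sigma'\sqrt{\log(pM)},\qquad\max_j\frac{\|\widetilde a_j-a_j^*\|_1}{h_j^*}+\|E\|\le C(\zeta+\tau'),\qquad\|R\|\le C.
$$

*Proof.* **Step 1: $\Gamma$ is well conditioned.** Let

$$
G_1=\frac1{n'}\sum_i\pi_id_{i1}^\top,\qquad G_0=\frac1{n'}\sum_i\pi_i\pi_i^\top.
$$

Fix sign vectors $\xi,\xi'$. Given the first batch, $\xi^\top(\widehat G-G_1)\xi'$ is an average of $n'N_1$ independent centered variables with range at most 2. The same holds unconditionally for $\xi^\top(G_1-G_0)\xi'$.

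Let $\eta_0$ be a small constant. By Hoeffding's inequality, both forms are at most $\eta_0$ in absolute value for all sign vectors, except with probability

$$
4^{p+1}e^{-n'N_1\eta_0^2/2}\le(pM)^{-2}.
$$

By bilinearity the bounds extend to $[-1,1]^p$. Also $\|\pi_i-A^*w_i\|_1\le K\tau'$.

Let $F_0=(H^*)^{-1}A^*$, and let $T$ be the identity with its first column replaced by $\mathbf 1$. The pair $F=F_0T$, $F'=F_0$ is feasible, and

$$
F_0^\top\widehat GF_0T=\Sigma_{A^*}\Sigma_W\Sigma_{A^*}T+O(\eta_0+\tau').
$$

The maximized singular value is therefore at least a positive constant. For the maximizing pair,

$$
F'^\top\widehat GF=F'^\top A^*\Gamma+O(\eta_0+\tau'),\qquad\|F'^\top A^*\|\le K.
$$

Hence $\|\Gamma^{-1}\|\le C$. Since $\phi_i\in[-1,1]^K$, also $\|\Gamma\|\le K$.

**Step 2: row errors.** Condition on the first two batches, and let $\zeta=\max_j\|\widehat u_j-\mathbb E\widehat u_j\|_1/h_j^*$, where $\widehat u_j$ is row $j$ of $\widehat U$. Each entry of $\widehat u_j$ averages $n'N_1$ independent terms that are bounded by 1 and have variance at most $2h_j^*$. Since $h_j^*\ge cK/p$, Bernstein's inequality gives

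$$
\mathbb P\big\{\zeta>C\sigma'\sqrt{u+\log p}+C\sigma'^2(u+\log p)\big\}\le e^{-u}\qquad(u\ge0).
$$

With (1), this yields both bounds on $\zeta$. Moreover,

$$
\|\widehat u_j-\Gamma^\top a_j^*\|_1\le C(\zeta+\tau')h_j^*.\tag{5}
$$

**Step 3: vertices.** The first column of $\Gamma$ is the mean membership $\bar w$, and $\bar w_k\ge\Sigma_W(k,k)\ge c$. The point $\Gamma^\top a_j^*/(\bar w^\top a_j^*)$ is a convex combination of the rows of $Q=\operatorname{diag}(\bar w)^{-1}\Gamma$, and anchors give the rows themselves. Since $\bar w^\top a_j^*\ge ch_j^*$, (5) shows that these points are estimated within $C(\zeta+\tau')$.

Successive projection gives $\widehat Q=Q+O(\zeta+\tau')$ after relabeling. Now $\Gamma Q^{-1}=\operatorname{diag}(\bar w)$, and

$$
\mathbf 1^\top\widehat U=\frac1{n'}\sum_i\phi_i^\top=\mathbf 1^\top\Gamma.\tag{6}
$$

Hence $R=\Gamma^{-1}+O(\zeta+\tau')$. Together with (5), this proves the lemma. ∎

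*Proof of Proposition 1.* Apply Lemma 1 at each site with $\tau'=0$ and take a union bound. This gives the first claim.

The columns of $\widetilde A$ sum to one, so (6) gives $\mathbf 1^\top E=0$. Therefore

$$
Z_{\cdot l}=A^{(m)}_{\cdot l}+\sum_{k\ne l}E_{kl}\big(A^{(m)}_{\cdot k}-A^{(m)}_{\cdot l}\big).
$$

Replacing the column differences by $v_{kl}$ proves (2).

An anchor $j$ of topic $k$ has $\widetilde A(j,k)/\widetilde h_j\ge(1-\varepsilon)/(1+\varepsilon)$, so $j\in S_k$. Conversely, $j\in S_k$ implies $A^{(m)}(j,k)\ge(1-4\varepsilon)h_j^{(m)}$, and so $\|a_j^{(m)}/\widetilde h_j-e_k\|_1\le C\varepsilon$. Substituting this in

$$
\theta_{jl}=A^{(m)}(j,l)/\widetilde h_j+(a_j^{(m)}/\widetilde h_j)^\top E_{\cdot l}
$$

proves (3). The term $A^{(m)}(j,l)$ is nonnegative and vanishes at an anchor, which gives the last claim. ∎

On the same event the alignment in Algorithm 1 is correct. As noted in [1], distinct columns of $A^{(1)}$ are at $\ell_1$ distance at least $(e_k-e_l)^\top\Sigma_A^{(1)}(e_k-e_l)\ge2c$. Every pilot column is within $K(\varepsilon+2\tau)<c/2$ of its counterpart in $A^{(1)}$.

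### A.3 Debiasing a minimum

**Lemma 2.** Let $\theta\in[-b,b]^r$ with $1\le r\le p$. Suppose we observe random functions $\widehat e_j$, independent across $j$, such that for all real $\omega$

$$
\mathbb E\,\widehat e_j(\omega)=e^{\mathrm i\omega\theta_j},\qquad\mathbb E|\widehat e_j(\omega)|^2\le e^{2\varsigma^2\omega^2}.
$$

For $0<\eta\le b/2$, put $\beta=\log(pb/\eta)$. There is an estimator $\widehat m$ with

$$
\big|\mathbb E\widehat m-\min_j\theta_j\big|\le C\eta,\qquad(\mathbb E\widehat m^2)^{1/2}\le b\exp\big\{C\sqrt p\,\beta^2(1+\beta\varsigma^2/\eta^2)\big\}.
$$

*Proof.* **Step 1: a polynomial for OR.** Let $D=\lceil\sqrt p\,\beta\rceil$, let $T_D$ be the Chebyshev polynomial, and set

$$
P_0(u)=T_D\Big(\frac{p+1-2u}{p-1}\Big)\Big/T_D\Big(\frac{p+1}{p-1}\Big).
$$

The denominator is at least $\frac12e^{2D/\sqrt p}\ge e^\beta$. Thus $P_0(0)=1$ and $|P_0|\le e^{-\beta}$ on $[1,p]$.

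Let $P(\xi)=\sum_{|S|\le D}c_S\prod_{j\in S}\xi_j$ be the multilinear polynomial that agrees with $P_0(\sum_j(1-\xi_j)/2)$ on $\{\pm1\}^r$. Its coefficients are Fourier coefficients of a function bounded by 1, so $|c_S|\le1$. For $\xi\in[-1,1]^r$, the value $P(\xi)$ is the expectation of $P$ over independent signs with means $\xi_j$. Hence

$$
\Big|P(\xi)-\prod_j\frac{1+\xi_j}2\Big|\le e^{-\beta}.\tag{7}
$$

**Step 2: a trigonometric sign function.** Take the $6b$-periodic function equal to $\operatorname{sign}(x)$ on $(-3b,3b)$, and convolve it with $\mathcal N(0,\eta^2/(2\beta))$. The result is bounded by 1. It is within $4e^{-\beta}$ of $\operatorname{sign}(x)$ for $\eta\le|x|\le2b$, and its Fourier series is

$$
\sum_{k\ge1\text{ odd}}\frac4{\pi k}\,e^{-\eta^2\omega_k^2/(4\beta)}\sin(\omega_kx),\qquad\omega_k=\frac{\pi k}{3b}.
$$

For $\omega_k>\Omega:=4\beta/\eta$ the exponential factor is at most $e^{-\eta\omega_k}$. These terms therefore sum to at most $C(b/\eta)e^{-4\beta}\le Ce^{-\beta}$. Discard them and divide by $1+Ce^{-\beta}$. We obtain $\chi(x)=\sum_{\omega_k\le\Omega}\chi_k\sin(\omega_kx)$ with

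$$
|\chi|\le1,\qquad\sum_k|\chi_k|\le C\beta,\qquad|\chi(x)-\operatorname{sign}(x)|\le Ce^{-\beta}\quad(\eta\le|x|\le2b).
$$

**Step 3: the estimator.** Define

$$
\widehat\xi_j(t)=\sum_k\chi_k\operatorname{Im}\{e^{-\mathrm i\omega_kt}\,\widehat e_j(\omega_k)\},\qquad\widehat m=-b+\int_{-b}^bP(\widehat\xi(t))\,dt.
$$

By independence and multilinearity, $\mathbb EP(\widehat\xi(t))=P(\xi(t))$, where $\xi_j(t)=\chi(\theta_j-t)$. By (7), this is within $Cpe^{-\beta}=C\eta/b$ of $\mathbf 1\{t<\min_j\theta_j\}$ whenever $|t-\min_j\theta_j|\ge\eta$. It is bounded by 1 for every $t$. Integration gives the bias bound.

Each $\widehat\xi_j(t)$ has $L^2$ norm at most $V=C\beta e^{\varsigma^2\Omega^2}$. Independence and the triangle inequality give

$$
(\mathbb E\widehat m^2)^{1/2}\le b+2b\sum_{|S|\le D}V^{|S|}\le b+2b(1+pV)^D.
$$

Since $\beta\ge\log(2p)$, we have $\log(1+pV)\le C\beta(1+\beta\varsigma^2/\eta^2)$. This proves the second bound. ∎

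### A.4 Proof of Theorem 1

**Part (a).** On the event of Proposition 1, the averaged pilot has loss at most $CM^{-1}\sum_m\zeta_m$. The expectation of this bound is at most $CT_{\rm site}$.

For the pooled pilot, apply Lemma 1 with $A^*=A^{(1)}$ and $\tau'=3\tau$. Since $\mathcal L(A^{(1)},A)\le K\tau$, its loss is at most $C(\zeta+\tau)$ on the event of that lemma, and $\mathbb E\zeta\le CT_{\rm pool}$. Markov's inequality and the better of the two estimators prove (a).

**Setup for (b) and (c).** The probability that some Poisson draw exceeds the number of unused tokens is at most $nMe^{-N_1/6}\le0.01$. At this cost we may suppose that each record has unlimited further tokens.

Condition on pilots satisfying Proposition 1. The $Y_{ij}^{(m)}$ are then independent Poisson variables with means $N_2(A^{(m)}w_i^{(m)})_j$. Thus $\widehat Z^{(m)}(j,l)$ is unbiased for $Z^{(m)}(j,l)$, with variance at most $Ch_j/(Nn)$. Since $\sum_j\sqrt{h_j}\le\sqrt{Kp}$,

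$$
\mathbb E\Big\|\frac1M\sum_m(\widehat Z^{(m)}-Z^{(m)})_{\cdot l}\Big\|_1\le\frac{C\sigma}{\sqrt M}.
$$

By (2), it remains to bound, for each $k\ne l$, the $\ell_1$ norm of

$$
\frac1M\sum_m\big(\widehat E^{(m)}_{kl}-E^{(m)}_{kl}\big)v_{kl}^{(m)},\qquad\text{where }|v_{kl}^{(m)}(j)|\le2h_j.\tag{8}
$$

At each site, write $\widehat\theta_{jl}=\sum_ig_{ij}Y_{ij}$ with $g_{ij}=(R^\top\phi_i)_l/(nN_2\widetilde h_j)$. Then

$$
|g_{ij}|\le C\sigma^2,\qquad\sum_ig_{ij}^2\,\mathbb EY_{ij}\le C\sigma^2.\tag{9}
$$

**Part (b).** By (9) and Bernstein's inequality for weighted Poisson sums, with probability at least $0.99$,

$$
\Big|\frac1M\sum_mb_m\big(\widehat\theta^{(m)}_{jl}-\theta^{(m)}_{jl}\big)\Big|\le CT_{\rm pool}\tag{10}
$$

holds simultaneously for all $j,l$ and for the following weights: $b_m=1$, and $b_m=v_{kl}^{(m)}(j')/h_{j'}$ for any $k,j'$.

A common anchor of topic $k$ belongs to $\bigcap_mS_k^{(m)}$. Comparing $\hat\jmath$ with it, and using (3) and (10), gives

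$$
\frac1M\sum_m\big(\theta^{(m)}_{\hat\jmath l}-E^{(m)}_{kl}\big)\le C(T_{\rm pool}+\varepsilon^2).
$$

Each summand is at least $-C\varepsilon^2$ by (3). The average of their absolute values therefore obeys a bound of the same order. Applying (10) with the second kind of weights, entry $j'$ of (8) is at most $Ch_{j'}(T_{\rm pool}+\varepsilon^2)$ in absolute value. Summing over $j'$ proves (b).

**Part (c).** Put $\eta=C_2\sigma p^{1/4}\Lambda^{3/2}/\sqrt{\log M}$ for a large constant $C_2\ge1$. If $\eta>T_{\rm site}$, part (a) suffices. Otherwise $\log M\ge\sqrt p$. Define

$$
\widehat e_j(\omega)=\prod_i(1+\mathrm i\omega g_{ij})^{Y_{ij}}.
$$

The Poisson generating function gives $\mathbb E\widehat e_j(\omega)=e^{\mathrm i\omega\theta_{jl}}$. With (9), it also gives $\mathbb E|\widehat e_j(\omega)|^2\le e^{C\sigma^2\omega^2}$.

Apply Lemma 2 to $(\theta_{jl})_{j\in S_k}$, with $\varsigma=C\sigma$ and $b=C\varepsilon\ge2\eta$. Here $b/\eta\le C\log M$, so $\beta\le C\Lambda$. Also $\Lambda\sigma^2/\eta^2\ge1$. The exponent in Lemma 2 is therefore at most

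$$
C\sqrt p\,\Lambda^3\sigma^2/\eta^2=(C/C_2^2)\log M\le\tfrac14\log M.
$$

Each $\widehat E_{kl}^{(m)}$ thus has bias at most $C(\eta+\varepsilon^2)$ and standard deviation at most $bM^{1/4}\le C\eta\sqrt M$. These estimates are independent across sites. Entry $j$ of (8) consequently has expected absolute value at most $Ch_j(\eta+\varepsilon^2)$. Sum over $j$, note that $\sigma/\sqrt M\le\eta$, and apply Markov's inequality. ∎

### A.5 Two pairs of priors

The first lemma supplies the laws of a single coordinate. Under $\nu_0$ a coordinate must be positive with probability far below $1/s$, since otherwise the maximum would not distinguish the two laws. We first make this probability zero while matching a few moments. We then match many more by a very small correction.

**Lemma 3 (Inner pair).** Let $J\ge\ell\ge1$ be integers, $0<\mu\le1$ and $B=12J/\ell$. There are probability measures $\nu_0,\nu_1$ on $[-B,B]$, with equal moments of all orders below $J$, of the form

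$$
\nu_i=a\nu_i^\circ+\varrho_i,\qquad\varrho_i\ge0,\qquad\int(1+x^2)\,d\varrho_i\le36e^{-\ell/2},
$$

where $a\in(0,1]$. Here $\nu_0^\circ$ is a probability measure on $[-1,0]$. The probability measure $\nu_1^\circ$ has mass $q\ge e^{-2\ell\sqrt\mu}$ at $\mu$ and its remaining mass on $[-1,0]$.

*Proof.* For a polynomial $P$ of degree below $\ell$, the growth inequality and $1+2\mu\le\cosh(2\sqrt\mu)$ give

$$
|P(\mu)|\le e^{2\ell\sqrt\mu}\sup_{[-1,0]}|P|.
$$

By Hahn–Banach, there is a signed measure $\upsilon$ on $[-1,0]$ with $1\le\|\upsilon\|_1\le e^{2\ell\sqrt\mu}$ and $\int P\,d\upsilon=P(\mu)$ for all such $P$. Writing $\delta_\mu$ for the point mass at $\mu$, set

$$
q=\frac2{1+\|\upsilon\|_1},\qquad\nu_0^\circ=q\upsilon^+,\qquad\nu_1^\circ=q(\delta_\mu+\upsilon^-).
$$

These are probability measures with equal moments of all orders below $\ell$.

Now let $P$ be a real polynomial of degree below $J$ with $|P(x)|\le1+x^2$ on $[-B,B]$. The function

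$$
\frac{P(z)}{(z+\mathrm i)^2\,\Phi(z/B)^J}
$$

is analytic in the upper half-plane, continuous up to the real line, and vanishes at infinity. Its modulus is at most 1 on $[-B,B]$. The same holds for real $|x|>B$, because there $|P(x)|\le(1+B^2)|\Phi(x/B)|^J$. The maximum principle and conjugate symmetry yield

$$
|P(z)|\le9e^{2J/B}=9e^{\ell/6}\qquad(|z|\le2).
$$

The coefficient of $x^k$ in $P$ is therefore at most $9e^{\ell/6}2^{-k}$ in absolute value. Both $\nu_i^\circ$ live on $[-1,1]$, so

$$
\Big|\int P\,d(\nu_1^\circ-\nu_0^\circ)\Big|\le18e^{\ell/6}\sum_{k\ge\ell}2^{-k}\le36e^{-\ell/2}.
$$

Apply Hahn–Banach in $C[-B,B]$ with the norm $\sup|P(x)|/(1+x^2)$. It gives a signed measure $\varrho$ that has the same moments below order $J$ as $\nu_1^\circ-\nu_0^\circ$ and satisfies $\int(1+x^2)\,d|\varrho|\le36e^{-\ell/2}$. Its total mass is zero. Take

$$
a=(1+\|\varrho\|_1/2)^{-1},\qquad\varrho_0=a\varrho^+,\qquad\varrho_1=a\varrho^-.
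$$

Then both $\nu_i$ are probability measures, and $\nu_1-\nu_0=a(\nu_1^\circ-\nu_0^\circ-\varrho)$ has the required vanishing moments. ∎

The second lemma is the argument of [11] in dual form.

**Lemma 4 (Outer pair).** Let $q\le1$, $qs\ge1/2$, $D=\lceil\sqrt{qs}/2\rceil$ and $\varphi(t)=1-(1-qt)^s$. There are probability measures $\lambda_0,\lambda_1$ on $[0,1]$, with equal moments of all orders below $D$, such that $\int\varphi\,d(\lambda_1-\lambda_0)\ge0.2$.

*Proof.* Suppose a polynomial $P$ of degree below $D$ is within $0.1$ of $\varphi$ on $[0,1]$. Then $|P-1/2|\le0.6$, so $|P'|\le1.2(D-1)^2\le0.3qs$. At $t_0=1/(2qs)$ this gives $P(t_0)-P(0)\le0.15$. But

$$
P(t_0)-P(0)\ge1-e^{-1/2}-0.2>0.19,
$$

a contradiction. By Hahn–Banach, some signed measure of norm 1 annihilates these polynomials and integrates $\varphi$ to at least $0.1$. Take $\lambda_1$ and $\lambda_0$ to be twice its positive and negative parts. ∎

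### A.6 Proof of Theorem 2

We use the family of Section 4.

**Step 1: the family lies in the class.** The concept $o_k$ anchors topic $k$ for $k\ne2$. Any $j$ with $\rho_j=\rho_*$ anchors topic 2, and such a $j$ lies in $\{1,\dots,s,2s+1\}$. All row sums are at least $1/p$.

For $j\le p'$ we have $A^y(j,1)\le A^y(j,2)/2$. The entry $(1,2)$ of $\Sigma_A$ is therefore at most $1/3$. This entry and its transpose are the only nonzero off-diagonal entries, and the rows of $\Sigma_A$ sum to one. Hence $\lambda_{\min}(\Sigma_A)\ge1/3$.

Each patient group has at least $n/(2K)$ members. The matrix of group memberships is $I-\rho_*(e_1-e_2)e_1^\top$, so

$$
\lambda_{\min}(\Sigma_W)\ge\frac{(1-\sqrt2/4)^2}{2K}\ge\frac1{5K}.
$$

The function $(\rho_j-\rho_*)/(1-\rho_*)$ has both partial derivatives bounded by $4/3$. Between two values of $y$, the number $\rho_j$ changes by at most $2\kappa$ and $\rho_*$ by at most $\kappa$. Thus $A^y(j,1)$ changes by at most $4\kappa/p'$ for $j\le p'$, where the row sum is at least $1/p'$. At $o_1$ it changes by at most $4\kappa/3$, and the row sum is at least $1/2$. Any choice of $y^{(1)},\dots,y^{(M)}$ therefore gives a parameter in $\Theta_{s+1}(4\kappa)$.

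Row sums do not depend on the order of the columns. By (4), the row sum of any $\widehat A$ at $o_1$ estimates $M^{-1}\sum_mf(y_+^{(m)})$ with error at most $\mathcal L(\widehat A,A)$.

**Step 2: proof of (a).** Take $s=\lfloor p/4\rfloor$ and $\kappa=\sigma\sqrt{\log s/(24M)}$, which is at most $1/16$ by (1). Give all sites the same $y$, so that the parameter lies in $\Theta_1(0)$. Compare $y=0$ with $y=\kappa e_j$, where $j$ is uniform on $\{1,\dots,s\}$.

The perturbations $\pi(\kappa e_j)-\pi(0)$ have disjoint supports, and each has single-token $\chi^2$ divergence $6\kappa^2/p'$. The divergence of the mixture from the null is thus at most

$$
s^{-1}\exp(6NnM\kappa^2/p')\le s^{-1/2}.
$$

The total variation distance is below $1/2$, while the row sums at $o_1$ differ by at least $\kappa/2$. This proves (a).

**Step 3: priors for (b).** Assume $\tau>0$. For a large absolute constant $C_3$, set

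$$
\ell=\lceil C_3\log(2s)\rceil,\qquad\sqrt\mu=\frac{\delta\log s+1/3}{\ell},\qquad J=\ell+\big\lceil12s^{\delta-1/2}\log(10M)\big\rceil,
$$

$$
\kappa=\min\{\tau/4,\ \sigma\sqrt J/16\},\qquad B=12J/\ell,\qquad\gamma=\kappa/B.
$$

Lemma 3 gives $\nu_0,\nu_1$ with $q\ge s^{-2\delta}/2$. Lemma 4 then gives $\lambda_0,\lambda_1$ with $D\ge s^{1/2-\delta}/3$. In particular, $JD\ge4\log(10M)$.

Under prior $i\in\{0,1\}$, each site independently draws $t\sim\lambda_i$. It then draws $x_1,\dots,x_s$ independently from $\nu_t=(1-t)\nu_0+t\nu_1$ and uses $y=\gamma x$. By Step 1, both priors are supported on $\Theta_{s+1}(\tau)$.

**Step 4: the data cannot distinguish the priors.** Let $P_x$ be the law of a site's full token sequence, and let $\bar P_i$ be its mixture under prior $i$. Put $\psi=\nu_1-\nu_0$. Expanding $(\nu_0+t\psi)^{\otimes s}$ and using the matched moments of the $\lambda_i$ gives

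$$
\bar P_1-\bar P_0=\sum_{|S|\ge D}\Big(\int t^{|S|}\,d(\lambda_1-\lambda_0)\Big)Q_S,\qquad Q_S=\int P_x\,d\psi^{\otimes S}\,d\nu_0^{\otimes S^c}.\tag{11}
$$

The scalar coefficients have absolute value at most 1.

Fix real values of the coordinates outside $S$. Then $P_x$ is a polynomial in the coordinates in $S$, so we may evaluate it at complex $z_j$ with $|z_j|\le2B$. At such points $|\gamma z_j|\le2\kappa\le1/8$. The real parts of $\rho_j$ and $\rho_{s+j}$ are at least $1/8$ and $3/8$, and the real parts of the token probabilities still sum to one. The inequality $|u+\mathrm iv|\le u+v^2/(2u)$ for $u>0$ gives

$$
\|\pi(\gamma z)\|_1\le1+22|S|\kappa^2/p'.
$$

At most $Nn$ tokens have this law, and the others do not depend on $z$. Hence

$$
\|P_z\|_1\le\exp(44|S|\kappa^2/\sigma^2)\le e^{0.18J|S|}.\tag{12}
$$

By Cauchy's estimate, the coefficient of $\prod_{j\in S}z_j^{k_j}$ has norm at most $e^{0.18J|S|}\prod_j(2B)^{-k_j}$. Also $\int x^k\,d\psi$ vanishes for $k<J$ and is at most $2B^k$ in absolute value otherwise. Therefore

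$$
\|Q_S\|_1\le\Big(2e^{0.18J}\sum_{k\ge J}2^{-k}\Big)^{|S|}\le(4e^{-J/2})^{|S|}.
$$

Since $J\ge\ell\ge4\log(8s)$, (11) yields

$$
\|\bar P_1-\bar P_0\|_1\le\sum_{k\ge D}(4se^{-J/2})^k\le\sum_{k\ge D}2^{-k}e^{-Jk/4}\le e^{-JD/4}\le\frac1{10M}.
$$

The two laws of the data from all $M$ sites are thus within $0.1$ in total variation.

**Step 5: the targets are separated.** Let $x_+=\max\{0,x_1,\dots,x_s\}$, and define

$$
d_0=f(0)-f(\gamma\mu)\ge\frac{\gamma\mu}2,\qquad g(x)=\frac{f(0)-f(\gamma x_+)}{d_0}.
$$

Since $f$ is convex and decreasing, $0\le g(x)\le\max\{1,x_+/\mu\}$.

Given $t$, let $x^\circ$ have independent coordinates with law $(1-t)\nu_0^\circ+t\nu_1^\circ$. Then $g(x^\circ)$ is Bernoulli with mean $\varphi(t)$. By Lemma 3, we can generate $x$ from $x^\circ$ by replacing each coordinate, with probability $1-a$, by a draw from the normalized measure $(1-t)\varrho_0+t\varrho_1$. Under this coupling,

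$$
(g(x)-g(x^\circ))^2\le\mu^{-2}\sum_{j\text{ replaced}}(1+x_j^2).
$$

As $\mu\ge1/(9\ell^2)$, the expectation of the right side is at most $36\cdot81\,s\ell^4e^{-\ell/2}$. This is below $10^{-6}$ for large $C_3$.

The means $g_0,g_1$ of $g(x)$ under the two priors therefore satisfy $g_1-g_0\ge0.198$, and both variances are at most 1. Since $M\ge4000$, Chebyshev's inequality shows that $\bar g=M^{-1}\sum_mg(x^{(m)})$ is within $0.05$ of $g_i$ with probability at least $0.9$ under prior $i$.

**Step 6: conclusion.** Suppose an estimator has loss at most $0.04d_0$ with probability at least $3/4$ throughout the class. By Step 1, it estimates $\bar g$ within $0.04$. Under prior $i$, this estimate is within $0.09$ of $g_i$ with probability at least $0.65$. The two intervals are disjoint, so the total variation distance is at least $0.3$. This contradicts Step 4. Hence

$$
\mathcal R_{s+1}(\tau)\ge0.02\,\gamma\mu=\frac{\kappa\,(\delta\log s+1/3)^2}{600\,\ell J}.
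$$

Since $\ell\asymp\log(2s)$ and $J\asymp J_*$, part (b) follows. ∎

### A.7 Proofs of the corollaries

*Proof of Corollary 1.* The classes increase with $s$ and $\tau$, so Theorem 2(a) applies to all of them.

For (a), take $s=\lfloor p/4\rfloor$. Then $J_*\asymp\log p$, and Theorem 2(b) gives the lower bound $c'\delta^2\min\{\tau,T_{\rm site}\}$ when $M\ge4000$. For smaller $M$, Theorem 2(a) already has order $T_{\rm site}$. Theorem 1(a) gives the upper bound.

For (b), take the same $s$ and $\delta=0$, so that $J_*\asymp\log M/\sqrt p$. The condition on $\tau$ gives $\tau/J_*\ge c'\sigma/\sqrt{J_*}$, and Theorem 2(b) gives the lower bound. The condition on $Nn$ gives $T_{\rm loc}\le2\sigma p^{1/4}/\sqrt{\log M}$, and Theorem 1(c) gives the upper bound.

For (c), the condition on $Nn$ gives $T_{\rm loc}\le T_{\rm pool}$. Apply Theorems 1(b) and 2(a), and Theorem 2(b) with $s=1$. ∎

*Proof of Corollary 2.* For the lower bounds, repeat Steps 3–6 of Appendix A.6 with

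$$
s=p-1,\qquad\vartheta=(\gamma x,0),\qquad\kappa=\sqrt J/16,\qquad d_0=\gamma\mu,\qquad g(x)=x_+/\mu.
$$

The Gaussian density is entire in its mean. At a complex mean $\vartheta$, its $L^1$ norm is $\exp(\|\operatorname{Im}\vartheta\|_2^2/2)$, which here is at most $e^{2|S|\kappa^2}$. Thus (12) holds, and the rest of the argument is unchanged.

The estimator $M^{-1}\sum_m\max_jX_{mj}$ has expected error at most $C\sqrt{\log p}$. For the other upper bound, add and subtract independent standard Gaussian noise to obtain independent copies $X_m',X_m''\sim\mathcal N(\vartheta_m,2I_p)$. With $b=C\sqrt{\log(pM)}$, we have $\|X_m'-\vartheta_m\|_\infty\le b/3$ for all $m$ with probability at least $0.99$.

Let $t_m=\max_jX'_{mj}$, and keep the coordinates with $X'_{mj}\ge t_m-2b/3$. They include a maximizer of $\vartheta_m$ and satisfy $|t_m-\vartheta_{mj}|\le b$. Apply Lemma 2 to the numbers $t_m-\vartheta_{mj}$, with $\varsigma=1$ and

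$$
\widehat e_j(\omega)=\exp\{\mathrm i\omega(t_m-X''_{mj})+\omega^2\}.
$$

Choose $\eta$ as in Theorem 1(c), with $\sigma=1$. The calculation there shows that, when $\eta\le\sqrt{\log p}$, the average of $t_m-\widehat m_m$ has conditional expected error at most $C\eta$. For larger $\eta$, the first estimator suffices. ∎
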